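# Log-Free Regret for Stochastic Linear Bandits with Changing Action Sets Using Discounted Martingale Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when logarithmic factors are needed in regret bounds for stochastic linear bandits. Flynn et al. (2023) used martingale mixtures to obtain regret $O(d\sqrt T\ln T)$ with changing action sets. Recent algorithms achieve $O(d\sqrt T)$, but their guarantees require one fixed action set. We allow each action set to be drawn from one of $K$ unknown distributions, which an adversary selects adaptively and in secret. We give a deterministic algorithm that knows neither $K$ nor $T$ and, under the usual normalisation, has expected regret
$$O\Big(d\sqrt{T\min\{K,\ \ln(e+T/d^2)\}}\Big).$$
The same algorithm therefore has regret $O(d\sqrt T)$ for i.i.d. action sets and $O(d\sqrt{T\ln T})$ for arbitrary adaptive action sets. We also prove a high-probability bound, and a lower bound that matches the expected regret up to an absolute constant for all $d\ge2$, $K\ge1$ and $T\ge d^2$. The analysis rests on a tail bound for martingale mixtures with data-dependent discounting and on a localised elliptical potential lemma.

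## 1 Introduction

In a stochastic linear bandit problem, a learner repeatedly picks an action from a set and observes a noisy linear function of its $d$ features. In many applications the set changes between rounds. For example, the features of the items offered by a recommender system depend on the current user.

The usual analysis of an upper confidence bound (UCB) algorithm loses a factor $\sqrt{\ln T}$ twice: once in the radius of the confidence sets, and once when their widths are summed. Flynn et al. (2023) tightened the confidence sets, but both factors remain in their regret bound (their Thm. 7.6). In their App. E.2, they raise the possibility of removing the first. The second cannot be removed for arbitrary action sets (Li et al., 2019), although both can be removed for a fixed action set (Wang, 2026; Gopalan, 2026).

In this work, we remove both factors for a large class of changing action sets. We say that the action sets have $K$ *sources* if each is drawn from one of $K$ distributions. One source means i.i.d. action sets. Several sources can describe user populations that arrive in an arbitrary order, possibly in response to the learner's behaviour. No action set ever needs to repeat, and the learner never sees which source was used.

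Our algorithm, *Discounted Martingale Mixture UCB (DMM-UCB)*, attains the minimax rate for every $K$ at once (Thms. 6.2 and 6.3). The table compares the resulting bounds with the best earlier ones that we know of.

| Action sets | Flynn et al. (2023) | Best earlier bound | DMM-UCB |
|---|---|---|---|
| Fixed | $d\sqrt T\ln T$ | $d\sqrt T$ | $d\sqrt T$ |
| I.i.d., unknown distribution | $d\sqrt T\ln T$ | $d\sqrt{T\ln T}$ | $d\sqrt T$ |
| $K$ hidden sources | $d\sqrt T\ln T$ | $d\sqrt{T\ln T}$ | $d\sqrt{T\min\{K,\ln T\}}$ |
| Arbitrary | $d\sqrt T\ln T$ | $d\sqrt{T\ln T}$ | $d\sqrt{T\ln T}$ |

Along the way, we obtain a confidence sequence whose squared radius is of order $d+\ln\ln T$ rather than $d\ln T$ (Cor. 4.2).

## 2 Related Work

For changing action sets, OFUL (Abbasi-Yadkori et al., 2011) has regret $O(d\sqrt T\ln T)$. Li et al. (2019) proved an $\Omega(d\sqrt{T\ln T})$ lower bound, which Li et al. (2021) matched up to iterated logarithms for action sets chosen in advance. For bounded rewards, Thm. 2 of Foster et al. (2020), combined with the online Newton step, gives expected regret $O(d\sqrt{T\ln T})$. Hanna et al. (2023) obtained a bound of this order for i.i.d. action sets by a reduction to a fixed set. Our lower bound adapts the idea of Li et al. (2019) of revealing the parameter at successively finer scales.

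For a fixed compact action set, Wang (2026) proved that an elimination algorithm has expected regret $O(d\sqrt T)$. Gopalan (2026) achieved this rate with one linear optimisation per round. These are the closest results to ours. If every source is a single set, one can obtain $O(d\sqrt{KT})$ by running a copy of either algorithm on each set. That reduction is unavailable when the sources are random.

Several of our tools come from earlier work. We use the method of mixtures (Robbins, 1970; de la Peña et al., 2004), as do Abbasi-Yadkori et al. (2011) and Flynn et al. (2023). Discounted least squares was used for drifting parameters by Russac et al. (2019), and Wu (2026) studies its time-uniform concentration. Data-dependent forgetting factors are classical in adaptive control (Fortescue et al., 1981). Here the parameter is constant, and discounting serves to remove accumulated noise. Down-weighting uncertain actions appears in He et al. (2022) and Zhao et al. (2023). Bonuses that grow faster than the confidence width appear in Jun et al. (2017) and Oh and Lee (2026). Gopalan (2026) uses a gap-penalised maximum over actions related to our function $h_t$ in App. B.1.

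## 3 Problem Statement and Background

In round $t$, the learner is shown an action set $\mathcal A_t$, selects $a_t\in\mathcal A_t$ and observes $r_t=\phi(a_t)^\top\theta^*+\epsilon_t$. We work directly with the features $x_t=\phi(a_t)$ and the sets $\mathcal X_t=\phi(\mathcal A_t)\subset\mathbb R^d$, which we take to be non-empty and compact. Ties are broken measurably. The gap of $x$ in a set $\mathcal X$ and the cumulative regret are
$$\Delta_{\mathcal X}(x)=\max_{x'\in\mathcal X}(x'-x)^\top\theta^*,\qquad \Delta_{1:T}=\sum_{t=1}^T\Delta_{\mathcal X_t}(x_t).$$

Let $\mathcal F_{t-1}$ contain everything determined before $\mathcal X_t$ is drawn. Let $\mathcal H_{t-1}\subseteq\mathcal F_t$ also contain $\mathcal X_t$ and $x_t$. The following assumptions hold throughout, with known $\sigma,B,L>0$.

**Assumption 3.1 (Sub-Gaussian noise).** For all $\lambda\in\mathbb R$, $\mathbb E[e^{\lambda\epsilon_t}\mid\mathcal H_{t-1}]\le e^{\lambda^2\sigma^2/2}$.

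**Assumption 3.2 (Boundedness).** $\|\theta^*\|_2\le B$, and $\|x\|_2\le L$ for all $t$ and $x\in\mathcal X_t$.

**Sources.** The action sets have $K$ sources if there are distributions $\mu_1,\dots,\mu_K$ on compact sets and $\mathcal F_{t-1}$-measurable indices $k_t\in\{1,\dots,K\}$ such that the law of $\mathcal X_t$ given $\mathcal F_{t-1}$ is $\mu_{k_t}$. The distributions and indices may depend on $\theta^*$, and the learner is told none of them. We write $K=\infty$ when no such restriction is imposed.

We write $\|x\|_A^2=x^\top Ax$, and $a\lesssim b$ means $a\le cb$ for an absolute constant $c$.

## 4 Confidence Sequences from Discounted Martingale Mixtures

We first give a tail bound for general weights and discounts. We then specialise it to obtain a confidence sequence.

### 4.1 General-Purpose Tail Bound

Fix $\alpha>0$. Let $\omega_t\in(0,1]$ and $\eta_t\ge0$ be $\mathcal H_{t-1}$-measurable, and put $\gamma_t=1/(1+\eta_t)$. Starting from $V_0=\alpha I$ and $b_0=S_0=0$, define
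$$
\begin{aligned}
V_t&=\gamma_t(V_{t-1}+\omega_tx_tx_t^\top)+(1-\gamma_t)\alpha I,\\
b_t&=\gamma_t(b_{t-1}+\omega_tr_tx_t),\qquad \widehat\theta_t=V_t^{-1}b_t,
\end{aligned}\tag{1}
$$
and $S_t=\gamma_t(S_{t-1}+\omega_t\epsilon_tx_t)$. We use the shorthand
$$w_t=\|x_t\|^2_{V_{t-1}^{-1}},\quad Z_t=\frac{\|S_t\|^2_{V_t^{-1}}}{\sigma^2},\quad \Gamma_t=\sum_{s=1}^t(1-\gamma_s),\quad \ell_t=\ln\Big(e+\frac{tL^2}{\alpha d}\Big).$$
By induction, $V_t\succeq\alpha I$ and $b_t=(V_t-\alpha I)\theta^*+S_t$. Therefore
$$\|\widehat\theta_t-\theta^*\|_{V_t}\le\sigma\sqrt{Z_t}+\sqrt\alpha B.\tag{2}$$

**Theorem 4.1 (Tail Bound for Discounted Martingale Mixtures).** *Suppose that, for a constant $D>0$, we have $\ln(1+\omega_t^2w_t)\le D\eta_t$ for all $t$. Let $M_t=\exp((Z_t-D)/2)$.*

*(a) For every bounded $(\mathcal F_t)$-stopping time $\nu$,*
$$\mathbb E\sum_{t=1}^\nu(1-\gamma_t)M_{t-1}\le1+\mathbb E\,\Gamma_\nu.$$

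*(b) For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$Z_t\le D+4\ln(2+\Gamma_t)+2\ln(1/\delta)\quad\text{for all }t\ge0.$$

The proof is in App. A.1. Without discounting, the terms $\ln(1+\omega_t^2w_t)$ accumulate in the radius. The hypothesis says that we forget quickly enough to offset them.

### 4.2 A Confidence Sequence for Stochastic Linear Bandits

Discounting makes $V_t$ smaller and so increases the widths. With the following choice, the elliptical potential bound only doubles.

**Corollary 4.2.** *Take $\omega_t=1$ and $\eta_t=\ln(1+w_t)/(2d)$, and let*
$$R_t=\sigma\sqrt{2d+4\ln(2+\ell_t)+2\ln(1/\delta)}+\sqrt\alpha B.$$
*With probability at least $1-\delta$, $\|\widehat\theta_t-\theta^*\|_{V_t}\le R_t$ for all $t\ge0$. Suppose also that all expected rewards lie in $[-C,C]$ and that $x_t$ maximises $x^\top\widehat\theta_{t-1}+R_{t-1}\|x\|_{V_{t-1}^{-1}}$ over $\mathcal X_t$. Then, on the same event,*
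$$\Delta_{1:T}\le3.4\max\{C,R_T\}\sqrt{dT\ell_T}\quad\text{for all }T\ge1.$$

We prove this in App. A.2. The bound has the form of Thm. 7.6 of Flynn et al. (2023), with $d\ln T$ in the squared radius replaced by a term of order $d+\ln\ln T$. The radius is measured in the discounted norm. Our sets need not be contained in theirs, and there is no conflict with the lower bound of Lattimore (2023), which concerns the undiscounted norm.

## 5 Discounted Martingale Mixture UCB

Removing the remaining factor $\sqrt{\ell_T}$ takes two more changes. We down-weight unusually uncertain actions, so that a rarely used source does not force us to forget what we learned from the others. We also use a bonus proportional to the $4/3$ power of the width, so that the average error bound in Thm. 4.1(a) is sufficient.

The algorithm has one input $\delta\in(0,1]$ besides $\sigma,B,L$. For expected regret, one can take $\delta=1$. Set
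$$\beta^2=\sigma^2\big(d+\ln(1/\delta)\big)+B^2L^2,\qquad\alpha=\beta^2/B^2.$$

**Algorithm 1 (A run with budget $m$ and memory $n$).** Reset the estimator (1) and number the rounds of the run $t=1,2,\dots$. In round $t$:

1. Define $f_t(x)=\big(\tfrac nd\|x\|^2_{V_{t-1}^{-1}}\big)^{2/3}$ and play
$$x_t\in\arg\max_{x\in\mathcal X_t}\Big\{x^\top\widehat\theta_{t-1}+\beta\sqrt{d/n}\,f_t(x)\Big\}.$$
2. Write $f_t=f_t(x_t)$. Observe $r_t$ and update (1) with
$$\omega_t=\max\{1,f_t\}^{-1/4},\qquad\eta_t=\frac{1+f_t}{20n}.$$
3. If $f_1+\dots+f_t>3m$, stop. In this case, the run *overflows*.

**Algorithm 2 (DMM-UCB).** For $j=0,1,\dots$, epoch $j$ consists of rounds $2^j,\dots,2^{j+1}-1$. Begin the epoch with a run that has $m=n=2^j$. After each overflow, halve $n$ and start a new run. Stop the current run when the epoch ends.

Since $\alpha\ge L^2$, we have $w_t\le1$ and $f_t\le n^{2/3}$. A run lasts at most $m$ rounds, so an overflow requires some $f_t>3$, and hence $n>5$. Thus $1\le n\le m$ in every run.

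After one matrix inversion per round, the index costs $O(d^2)$ operations per action. As with OFUL, maximising it over a general infinite set can be computationally hard. Our guarantees assume exact maximisation.

## 6 Regret Bounds

We first bound the regret in terms of the memories that DMM-UCB selects. We then give our main, data-independent bound and show that it is optimal.

### 6.1 Data-Dependent Regret Bound

Let $P_T$ be the sum of $m/\sqrt n$ over all runs that start by round $T$.

**Theorem 6.1.** *For arbitrary action sets and every $T\ge1$, DMM-UCB satisfies $\mathbb E\Delta_{1:T}\lesssim\beta\sqrt d\,\mathbb EP_T$. With probability at least $1-\delta/2$, it satisfies $\Delta_{1:T}\lesssim\beta\sqrt d\,(P_T+\mathbb EP_T)$.*

The proof is in App. B.1.

### 6.2 Data-Independent Regret Bound

**Theorem 6.2.** *Suppose that the action sets have $K\in\mathbb N\cup\{\infty\}$ sources. For every $T\ge1$, with $\ell_T=\ln\big(e+TB^2L^2/(d\beta^2)\big)$, DMM-UCB satisfies*
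$$\mathbb E\Delta_{1:T}\lesssim\beta\sqrt{dT\min\{K,\ell_T\}}.$$
*Moreover, with probability at least $1-\delta$,*
$$\Delta_{1:T}\lesssim\beta\sqrt{dT\min\{K\ln(e/\delta),\ell_T\}}.$$

*Proof sketch.* The bonus of the action played in round $s$ controls the width of every nearly optimal action in $\mathcal X_s$. A later action from the same source is nearly optimal in a fresh draw from the same distribution. It therefore tends to have small width under $V_{s-1}$. This lets us start the elliptical potential argument from $V_{s-1}$ instead of $\alpha I$, which takes the horizon out of the logarithm. It follows that the probability of an overflow decays exponentially in $m/(nK)$, and we can apply Thm. 6.1. The full proof is in Apps. B.2 and B.3.

For i.i.d. action sets and $\delta=1$, the expected regret is $O(\sigma d\sqrt T+BL\sqrt{dT})$. This requires no gap, curvature or minimum-eigenvalue condition.

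### 6.3 Lower Bound

**Theorem 6.3.** *Let $d\ge2$, $K,T\ge1$ and $BL\le\sigma\sqrt d$. For every algorithm, even a randomised one that knows $K$ and $T$, there is an instance with $\mathcal N(0,\sigma^2)$ noise and at most $K$ distinct action sets, scheduled in advance, on which*
$$\mathbb E\Delta_{1:T}\gtrsim\min\Bigg\{BLT,\ \sigma d\sqrt{T\min\Big\{K,\ \ln\Big(e+\frac{TB^2L^2}{\sigma^2d^2}\Big)\Big\}}\Bigg\}.$$

The proof is in App. C. When $BL\le\sigma\sqrt d$ and $\delta=1$, we have $\sigma^2d\le\beta^2\le2\sigma^2d$. Since $\Delta_{1:T}\le2BLT$ always holds, Thm. 6.2 matches this lower bound. In particular, for $\sigma=B=L=1$ and $d\ge2$, the minimax expected regret with $K$ sources is
$$\Theta\Big(\min\Big\{T,\ d\sqrt{T\min\{K,\ln(e+T/d^2)\}}\Big\}\Big).$$

## 7 Conclusion

We used discounted martingale mixtures to design one algorithm that is minimax optimal for every number of sources. Action sets may change in every round without causing any logarithmic factor in the regret. The full factor $\sqrt{\ln T}$ appears only when there are of order $\ln T$ sources.

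Our results are theoretical. The constants in Thm. 6.2 are large, and we make no claim about empirical performance. We have not shown that the dependence on $\delta$ is optimal, or that the bound is tight when $BL>\sigma\sqrt d$. It would be interesting to obtain the same guarantee without restarts.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- V. de la Peña, M. Klass and T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. Annals of Probability, 2004.
- H. Flynn, D. Reeb, M. Kandemir and J. Peters. Improved algorithms for stochastic linear bandits using tail bounds for martingale mixtures. NeurIPS, 2023.
- T. Fortescue, L. Kershenbaum and B. Ydstie. Implementation of self-tuning regulators with variable forgetting factors. Automatica, 1981.
- D. Foster, C. Gentile, M. Mohri and J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020. arXiv:2107.05745.
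- A. Gopalan. Efficient randomized sampling for linear bandits with optimal minimax regret. arXiv:2612.40460, 2026.
- O. Hanna, L. Yang and C. Fragouli. Contexts can be cheap: solving stochastic contextual bandits with linear bandit algorithms. COLT, 2023.
- J. He, D. Zhou, T. Zhang and Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. NeurIPS, 2022.
- K.-S. Jun, A. Bhargava, R. Nowak and R. Willett. Scalable generalized linear bandits: online computation and hashing. NeurIPS, 2017.
- T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT, 2023.
- Y. Li, Y. Wang and Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. COLT, 2019.
- Y. Li, Y. Wang, X. Chen and Y. Zhou. Tight regret bounds for infinite-armed linear contextual bandits. AISTATS, 2021.
- M. Oh and H. Lee. Linear contextual bandits with quasi-optimism. arXiv:2612.09742, 2026.
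- H. Robbins. Statistical methods related to the law of the iterated logarithm. Annals of Mathematical Statistics, 1970.
- Y. Russac, C. Vernade and O. Cappé. Weighted linear bandits for non-stationary environments. NeurIPS, 2019.
- J. Ville. Étude critique de la notion de collectif. Gauthier-Villars, 1939.
- Wang. Arm elimination is optimal for linear bandits. arXiv:2612.23457, 2026.
- Y.-S. Wu. Time-uniform self-normalized concentration for discounted least squares: limits and corrections. arXiv:2608.19643, 2026.
- H. Zhao, J. He, D. Zhou, T. Zhang and Q. Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning: adaptivity and computational efficiency. COLT, 2023.

## A Proofs for Discounted Martingale Mixtures

### A.1 Proof of Theorem 4.1

For a positive-definite matrix $A$ and $S\in\mathbb R^d$,
$$\int_{\mathbb R^d}\exp\Big(\frac{v^\top S}\sigma-\frac{\|v\|_A^2}2\Big)\mathrm dv=\frac{(2\pi)^{d/2}}{\sqrt{\det A}}\exp\Big(\frac{\|S\|^2_{A^{-1}}}{2\sigma^2}\Big).$$
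Take $S=S_{t-1}+\omega_t\epsilon_tx_t$ and $A=V_{t-1}+\omega_t^2x_tx_t^\top$. By Assumption 3.1, the conditional expectation of the integrand given $\mathcal H_{t-1}$ is at most the integrand for $(S_{t-1},V_{t-1})$. Since $\det A=(1+\omega_t^2w_t)\det V_{t-1}$, Tonelli's theorem gives
$$\mathbb E\Big[\exp\Big(\frac{\|S\|^2_{A^{-1}}}{2\sigma^2}\Big)\Bigm|\mathcal H_{t-1}\Big]\le\sqrt{1+\omega_t^2w_t}\;e^{Z_{t-1}/2}\le e^{(Z_{t-1}+D\eta_t)/2}.$$

We have $S_t=\gamma_tS$, and $V_t\succeq\gamma_tA$ because $\omega_t\ge\omega_t^2$. Hence $Z_t\le\gamma_t\|S\|^2_{A^{-1}}/\sigma^2$. Jensen's inequality for $z\mapsto z^{\gamma_t}$ and the identity $\gamma_t\eta_t=1-\gamma_t$ now give
$$\mathbb E[M_t\mid\mathcal H_{t-1}]\le M_{t-1}^{\gamma_t}\le\gamma_tM_{t-1}+1-\gamma_t.\tag{3}$$
In particular, every $M_t$ is integrable.

For (a), rewrite (3) as $\mathbb E[M_t-M_{t-1}\mid\mathcal H_{t-1}]\le(1-\gamma_t)(1-M_{t-1})$. Multiply by $\mathbf 1\{t\le\nu\}$, sum over $t$ and take expectations. The claim follows from $M_\nu\ge0$ and $M_0\le1$.

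For (b), let
$$U_t=\frac{M_t}{(2+\Gamma_t)^2}+\frac1{2+\Gamma_t}.$$
The variable $\Gamma_t$ is $\mathcal H_{t-1}$-measurable, and
$$\frac{1-\gamma_t}{(2+\Gamma_t)^2}\le\frac1{2+\Gamma_{t-1}}-\frac1{2+\Gamma_t}.$$
By (3), $(U_t)$ is a non-negative supermartingale with $U_0\le1$. Ville's inequality (Ville, 1939) states that such a process stays below $1/\delta$ for all $t$ with probability at least $1-\delta$. On this event, $M_t\le(2+\Gamma_t)^2/\delta$, and taking logarithms proves (b). ∎

### A.2 Proof of Corollary 4.2

We use the standard elliptical potential inequality. If $A_0\succ0$ and $A_i=A_{i-1}+z_iz_i^\top$, then
$$\sum_{i=1}^k\ln\big(1+\|z_i\|^2_{A_{i-1}^{-1}}\big)=\ln\frac{\det A_k}{\det A_0}\le d\ln\Big(1+\frac1d\sum_{i=1}^k\|z_i\|^2_{A_0^{-1}}\Big).\tag{4}$$
The equality is the matrix determinant lemma. The inequality is AM–GM for the eigenvalues of $A_0^{-1/2}A_kA_0^{-1/2}$.

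Define the undiscounted quantities $\bar V_t=\alpha I+\sum_{s\le t}\omega_sx_sx_s^\top$ and $\bar w_t=\|x_t\|^2_{\bar V_{t-1}^{-1}}$.

**Lemma A.1.** *For any weights and discounts, $V_t\preceq\bar V_t$, $\bar w_t\le w_t$, and*
$$\sum_{s=1}^t\ln(1+\omega_sw_s)-d\sum_{s=1}^t\eta_s\ \le\ \sum_{s=1}^t\ln(1+\omega_s\bar w_s)\ \le\ d\ell_t.$$

*Proof.* The first two claims follow by induction from $V_t-\alpha I=\gamma_t(V_{t-1}-\alpha I+\omega_tx_tx_t^\top)$. Since $\gamma_t\ge e^{-\eta_t}$, we have
$$\det V_t\ge e^{-d\eta_t}(1+\omega_tw_t)\det V_{t-1}.$$
The left-hand expression in the lemma is therefore at most $\ln(\det V_t/\alpha^d)\le\ln(\det\bar V_t/\alpha^d)$. Now apply (4). ∎

For the choices in Cor. 4.2, Lemma A.1 gives $\sum_{s\le t}\ln(1+w_s)\le2d\ell_t$. Hence $\Gamma_t\le\sum_{s\le t}\eta_s\le\ell_t$. The confidence statement follows from (2) and Thm. 4.1(b) with $D=2d$.

On the confidence event, optimism gives
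$$\Delta_{\mathcal X_t}(x_t)\le\min\{2C,2R_{t-1}\sqrt{w_t}\}\le2\max\{C,R_T\}\sqrt{\min\{1,w_t\}}\qquad(t\le T).$$
Sum over $t$, using the Cauchy–Schwarz inequality, $\min\{1,w\}\le\ln(1+w)/\ln2$ and $2\sqrt{2/\ln2}<3.4$. ∎

## B Cumulative Regret Bounds

Fix $T$ and stop the algorithm after round $T$. Lemmas B.1–B.4 concern a single run. Each run begins after a bounded stopping time, so we condition on the history before it and renumber its rounds $1,\dots,\nu$. The length $\nu\le m$ is a stopping time.

The stopping rule and $f_\nu\le n^{2/3}\le m$ give
$$\sum_{t=1}^\nu f_t\le4m,\qquad\Gamma_\nu\le\sum_{t=1}^\nu\eta_t\le\frac m{4n}.\tag{5}$$
Since $w_t=(d/n)f_t^{3/2}\le1$, we also have
$$\omega_t^2w_t\le\frac dnf_t\le20d\,\eta_t,\qquad\text{and}\qquad\omega_tw_t=\frac dnf_t^{5/4}\le1\ \text{ whenever }f_t\ge1.\tag{6}$$
In particular, Thm. 4.1 applies with $D=20d$.

### B.1 Data-Dependent Regret Bound

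Let $\zeta=\beta\sqrt{d/n}$ and define
$$\xi_t=\frac{\|\widehat\theta_{t-1}-\theta^*\|^4_{V_{t-1}}}{\beta^4},\qquad g_t=\frac74f_t+\frac12\xi_t,\qquad h_t(\mathcal X)=\max_{x\in\mathcal X}\Big\{\frac{f_t(x)}4-\frac{\Delta_{\mathcal X}(x)}\zeta\Big\}.$$
The function $h_t$ is determined by $\mathcal F_{t-1}$. It is non-negative because every $\mathcal X$ contains an action with zero gap.

**Lemma B.1.** *In every round of the run,*
$$\Delta_{\mathcal X_t}(x_t)/\zeta+h_t(\mathcal X_t)\le g_t.\tag{7}$$
*Moreover, $Y=\frac1m\sum_{t=1}^\nu M_{t-1}$ satisfies*
$$\sum_{t=1}^\nu g_t\lesssim m(1+\delta Y),\qquad\mathbb EY\le27.\tag{8}$$

*Proof.* By the Cauchy–Schwarz and Young inequalities, for every $x$,
$$|x^\top(\widehat\theta_{t-1}-\theta^*)|\le\zeta f_t(x)^{3/4}\xi_t^{1/4}\le\zeta\Big(\frac34f_t(x)+\frac14\xi_t\Big).$$
Since $x_t$ maximises the index, every $x\in\mathcal X_t$ satisfies
$$x^\top\theta^*+\frac\zeta4\big(f_t(x)-\xi_t\big)\le x_t^\top\theta^*+\frac\zeta4\big(7f_t+\xi_t\big).$$
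Rearranging and maximising over $x$ proves (7).

Next,
$$Z_{t-1}=20d+2\ln M_{t-1}\le20d+2\ln(1/\delta)+2\ln(1+\delta M_{t-1}).$$
We have $\alpha B^2=\beta^2\ge\sigma^2(d+\ln(1/\delta))$ and $\ln(1+z)\le\sqrt z$. Thus (2) gives
$$\sqrt{\xi_t}\le2\sigma^2Z_{t-1}/\beta^2+2\le42+4\sqrt{\delta M_{t-1}}.$$
Hence $\xi_t\lesssim1+\delta M_{t-1}$. Together with (5), this proves the first part of (8).

Finally, $1-\gamma_t\ge1/(20n+1)\ge1/(21n)$. By Thm. 4.1(a), (5) and $n\le m$,
$$\mathbb EY\le\frac{21n}m\Big(1+\frac m{4n}\Big)\le27.\qquad∎$$

*Proof of Theorem 6.1.* By (7) and (8), the regret of a run is at most
$$\zeta\sum_tg_t\lesssim\beta\sqrt d\,\frac m{\sqrt n}(1+\delta Y).$$
Let $P_T'$ be the sum of $mY/\sqrt n$ over all runs that start by round $T$. Then $\Delta_{1:T}\lesssim\beta\sqrt d\,(P_T+\delta P_T')$.

Whether a run starts, and its parameters, are determined by the history before it. The conditional bound $\mathbb EY\le27$ therefore implies $\mathbb EP_T'\le27\,\mathbb EP_T$, which proves the first claim. By Markov's inequality, $\delta P_T'\le54\,\mathbb EP_T$ with probability at least $1-\delta/2$, which proves the second. ∎

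### B.2 Bounding the Sum of Bonuses

Call a round with $f_t>1$ *fresh* if $\bar w_t\ge w_t/2$, and *stale* otherwise. In a stale round, most of the uncertainty is due to discounting. For $z\in[0,1]$,
$$\ln(1+z/2)\ge z/3,\qquad\ln(1+z)-\ln(1+z/2)\ge z/4.$$
Taking $z=\omega_tw_t$ and using (6), we obtain
$$\ln(1+\omega_t\bar w_t)\ge\frac d{3n}f_t^{5/4}\quad\text{for fresh }t,\tag{9}$$
$$\ln(1+\omega_tw_t)-\ln(1+\omega_t\bar w_t)\ge\frac d{4n}f_t\quad\text{for stale }t.\tag{10}$$

**Lemma B.2.** *Let $X=\sum_{t\text{ fresh}}(f_t-1)$. Then $X\le3n\ell_T$. If the run overflows, then $X>m$.*

*Proof.* The first claim follows from (9) and the second inequality in Lemma A.1.

The left-hand side of (10) is non-negative in every round. By Lemma A.1 and (5), its sum over the run is at most $dm/(4n)$. Hence $\sum_{t\text{ stale}}f_t\le m$, and
$$\sum_{t=1}^\nu f_t\le\nu+\sum_{t\text{ stale}}f_t+X\le2m+X.$$
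An overflow means that the left-hand side exceeds $3m$. ∎

The next lemma replaces $\ell_T$ by a quantity that measures how uncertain later actions were at earlier times. It holds for every realisation of the run.

**Lemma B.3 (Localised Elliptical Potential).** *For $\mathcal I\subseteq\{1,\dots,\nu\}$, let*
$$W_{\mathcal I}=\frac1{n^2}\sum_{s,t\in\mathcal I,\ s<t}f_s(x_t).$$
*Then*
$$\sum_{t\in\mathcal I\text{ fresh}}(f_t-1)\le222\,n\ln\Big(e+\frac{|\mathcal I|}n+W_{\mathcal I}\Big).$$

*Proof.* Write $Q=e+|\mathcal I|/n+W_{\mathcal I}$. For $y\ge1$, let $N(y)$ be the number of fresh $t\in\mathcal I$ with $f_t>y$, and put $p=ny^{-5/4}$. We claim that
$$N(y)\le3p\Big(1+\frac52\ln Q+\frac{15}4\ln y\Big).\tag{11}$$
We may assume that $N(y)>0$. Then (6) gives $p>d\ge1$, so $\lceil p\rceil\le2p$. We may also assume that $|\mathcal I|>\lceil p\rceil$, since otherwise (11) is immediate.

By averaging, one of the first $\lceil p\rceil$ rounds of $\mathcal I$, say $s$, satisfies
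$$\sum_{t\in\mathcal I,\ t>s}f_s(x_t)\le n^2W_{\mathcal I}/p.$$
Let $\Lambda=n^2Q/p^2=Qy^{5/2}$. At most $p$ terms of this sum exceed $\Lambda$. Define
$$\mathcal S=\{t\in\mathcal I:\ t>s,\ t\text{ fresh},\ f_t>y,\ f_s(x_t)\le\Lambda\}.$$
At most $2p$ rounds of $\mathcal I$ come no later than $s$, so $N(y)\le3p+|\mathcal S|$.

Since $\bar V_{s-1}\succeq V_{s-1}$, every $t\in\mathcal S$ satisfies
$$\bar V_{t-1}\succeq V_{s-1}+\sum_{t'\in\mathcal S,\ t'<t}\omega_{t'}x_{t'}x_{t'}^\top.$$
Apply (4) with $A_0=V_{s-1}$ and the vectors $\sqrt{\omega_t}\,x_t$, $t\in\mathcal S$. For these rounds, $\|x_t\|^2_{V_{s-1}^{-1}}\le(d/n)\Lambda^{3/2}$, so
$$\sum_{t\in\mathcal S}\ln(1+\omega_t\bar w_t)\le d\ln\Big(1+\frac{|\mathcal I|}n\Lambda^{3/2}\Big)\le d\ln\big(Q^{5/2}y^{15/4}\big).$$
By (9), each term on the left is at least $d/(3p)$. This bounds $|\mathcal S|$ and proves (11).

The sum in the lemma equals $\int_1^\infty N(y)\,\mathrm dy$. We have $\int_1^\infty y^{-5/4}\mathrm dy=4$ and $\int_1^\infty y^{-5/4}\ln y\,\mathrm dy=16$. The sum is therefore at most $n(192+30\ln Q)\le222\,n\ln Q$. ∎

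The following lemma is the only step that uses the sources.

**Lemma B.4.** *There is an absolute constant $c_0\ge2$ such that, if the action sets have $K<\infty$ sources, then*
$$\mathbb P[\text{the run overflows}]\le c_0\exp\Big(-\frac m{500\,nK}\Big).$$

*Proof.* Let $\rho=m/(nK)$. The claim is trivial for $\rho<1$, so assume $\rho\ge1$. Then $K\le m$, and $q=\lceil m/K\rceil\le2n\rho$.

List the rounds of each source in order and cut the list into groups of $q$ rounds, allowing the last group to be smaller. This produces at most $K+m/q\le2K$ groups. Add empty groups so that there are exactly $2K$, and let $W$ be the average of $W_{\mathcal I}$ over the groups.

For $s<t$, let $\chi_{s,t}$ indicate that $t\le\nu$ and that $s$ and $t$ are in the same group. This variable is $\mathcal F_{t-1}$-measurable, because $\{t\le\nu\}$ and $k_1,\dots,k_t$ are. For $s<t\le\nu$, the definition of $h_s$ and (7) give
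$$f_s(x_t)\le4h_s(\mathcal X_t)+4\Delta_{\mathcal X_t}(x_t)/\zeta\le4h_s(\mathcal X_t)+4g_t.\tag{12}$$

Let $\bar h_s=\int h_s\,\mathrm d\mu_{k_s}$. When $\chi_{s,t}=1$, we have $k_t=k_s$, so $\mathbb E[h_s(\mathcal X_t)\mid\mathcal F_{t-1}]=\bar h_s$. We also have $\mathbb E[h_s(\mathcal X_s)\mid\mathcal F_{s-1}]=\bar h_s$. Since $\bar h_s\ge0$ and each group has at most $q$ rounds,
$$\mathbb E\sum_{s<t}\chi_{s,t}h_s(\mathcal X_t)=\mathbb E\sum_{s<t}\chi_{s,t}\bar h_s\le q\,\mathbb E\sum_{s=1}^\nu\bar h_s=q\,\mathbb E\sum_{s=1}^\nu h_s(\mathcal X_s)\le q\,\mathbb E\sum_{s=1}^\nu g_s,$$
where the last step is (7). Similarly, $\sum_{s<t}\chi_{s,t}g_t\le q\sum_{t\le\nu}g_t$. By (12) and (8),
$$\mathbb EW\le\frac{8q}{2Kn^2}\,\mathbb E\sum_{t=1}^\nu g_t\lesssim\frac{qm}{Kn^2}\le2\rho^2.$$

Apply Lemma B.3 to every group. Concavity of the logarithm gives
$$X\le444\,Kn\ln(e+2\rho+W).$$
By Lemma B.2, an overflow implies $X>m=Kn\rho$, and hence $e+2\rho+W>e^{\rho/444}$. By Markov's inequality, this has probability at most
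$$(e+2\rho+\mathbb EW)\,e^{-\rho/444}\lesssim\rho^2e^{-\rho/444}\lesssim e^{-\rho/500}.\qquad∎$$

### B.3 Data-Independent Regret Bound

*Proof of Theorem 6.2.* Let $J=\lfloor\log_2T\rfloor$. For $j\le J$, let $\kappa_j$ be the largest ratio $m/n$ used in epoch $j$ up to round $T$. The ratios used in that epoch are $1,2,4,\dots,\kappa_j$, so
$$P_T\le4\sum_{j=0}^J\sqrt{2^j\kappa_j}.\tag{13}$$
By Lemma B.2, a run can overflow only if $m/n<3\ell_T$. Since $\ell_T\ge1$, we always have $\kappa_j\le6\ell_T$. With (13) and Thm. 6.1, this proves both claims for $K=\infty$.

Now let $K<\infty$. Given $z\ge1$, let $i\ge1$ be the smallest integer with $2^i>z$. If $\kappa_j>z$, then the run with ratio $2^{i-1}>z/2$ started and overflowed. Lemma B.4 gives
$$\mathbb P[\kappa_j>z]\le c_0e^{-z/(1000K)}.\tag{14}$$
Thus $\mathbb E\kappa_j\lesssim\min\{K,\ell_T\}$. By (13) and Jensen's inequality,
$$\mathbb EP_T\lesssim\sqrt{T\min\{K,\ell_T\}}.$$
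The expected regret bound follows from Thm. 6.1.

For the high-probability bound, use (14) with $z=1000K\ln(c_02^{J-j+2}/\delta)$ and take a union bound over $j\le J$. With probability at least $1-\delta/2$,
$$\kappa_j\lesssim(1+J-j)\min\{K\ln(e/\delta),\ell_T\}\quad\text{for all }j\le J.$$
Since $\sum_{j\le J}\sqrt{2^j(1+J-j)}\lesssim\sqrt T$, (13) then gives $P_T\lesssim\sqrt{T\min\{K\ln(e/\delta),\ell_T\}}$. Intersecting with the event in Thm. 6.1 completes the proof. ∎

## C Proof of the Lower Bound

The notation introduced here is local to this appendix. Let $p=d-1$, fix an integer $1\le k\le\min\{K,T\}$, and set
$$N=\lfloor T/k\rfloor,\qquad\Delta_0=\min\Big\{\frac\sigma4\sqrt{\frac kT},\ \frac{BL}{4^kd}\Big\},\qquad u_j=\frac{4^{1-j}B}{2\sqrt p}.$$

**Instances.** For sign vectors $\tau_1,\dots,\tau_k\in\{\pm1\}^p$, let $\vartheta_j=\sum_{l\le j}u_l\tau_l$, with $\vartheta_0=0$. Then $\|\vartheta_j\|_2\le2B/3$, so $\theta^*=(2B/3,\vartheta_k)$ has norm at most $B$.

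Divide the first $kN$ rounds into $k$ stages of length $N$. In stage $j$, the action set is
$$\Big\{\Big(-\frac3{2B}z^\top\vartheta_{j-1},\ z\Big):\ z\in\{\pm\Delta_0/u_j\}^p\Big\}.$$
Any remaining rounds use the last set. Every action has norm at most $\sqrt2\|z\|_2\le4^kp\Delta_0/B\le L$.

In stage $j$, the action indexed by $z$ has expected reward $z^\top\sum_{l\ge j}u_l\tau_l$. The $i$th coordinate of $\sum_{l\ge j}u_l\tau_l$ has sign $\tau_{j,i}$ and magnitude at least $2u_j/3$. Each coordinate with $\operatorname{sign}(z_i)\ne\tau_{j,i}$ therefore adds at least $4\Delta_0/3$ to the regret of the round.

**Testing one sign.** Consider two instances that differ only in $\tau_{j,i}$. Their action sets agree in stages $1,\dots,j$. In stage $l\le j$, the expected reward of every action differs between them by $2\Delta_04^{l-j}$ in absolute value. By the chain rule, the KL divergence between the laws of the histories up to the end of stage $j$ is
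$$N\sum_{l\le j}\frac{(2\Delta_04^{l-j})^2}{2\sigma^2}\le\frac{32N\Delta_0^2}{15\sigma^2}\le\frac2{15}.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. In any round of stage $j$, the probabilities of choosing the wrong $i$th sign in the two instances thus sum to at least $1/2$.

Now average over uniformly random signs. Since $kN\ge T/2$ and $p\ge d/2$, some instance satisfies
$$\mathbb E\Delta_{1:T}\ge\frac{kNp\Delta_0}3\ge\frac{\sigma d\sqrt T}{12}\min\Big\{\frac{\sqrt k}4,\ \frac A{4^k}\Big\},\qquad\text{where }A=\frac{BL\sqrt T}{\sigma d}.\tag{15}$$

**Choosing the number of stages.** If $A\le8$, take $k=1$. The right-hand side of (15) is then at least $BLT/384$.

If $A>8$, take $k=\min\{K,\lfloor\log_8A\rfloor\}$. The assumption $BL\le\sigma\sqrt d$ gives $A\le\sqrt T$, so $k\le T$. Since $A/4^k\ge2^k\ge\sqrt k$, the right-hand side of (15) equals $\sigma d\sqrt{kT}/48$. Finally, $\lfloor\log_8A\rfloor\gtrsim\ln(e+A^2)$ for $A>8$, which proves Thm. 6.3. ∎
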